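# Rare Labels Have Two Timescales: Optimal Protocols for Temporal-Aggregate Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A label that averages a latent state over a long horizon can be predicted only as well as the acquisition protocol allows. Existing theory evaluates a given protocol. We study what the best protocol achieves with a prescribed number of noisy segments per unit time, for a stationary Gaussian state. First, for every square-integrable label and every budget, we determine the optimal ceiling of fixed protocols up to constants independent of both. Second, for labels supported beyond a high threshold $a$, we determine the optimal adaptive sampling rate, with exact constants when correlations decay rapidly. For an Ornstein–Uhlenbeck state with unit correlation time, explaining a fraction $\theta$ of the variance of an occupation time takes a rate of order $a^4$ with fixed times. It takes asymptotically $\theta/\log a$ with times chosen in real time, and $\theta/(2\log a)$ when the past can be revisited. Rarity therefore raises the cost of fixed acquisition without bound and sends the cost of adaptive acquisition to zero. Third, we exhibit two labels with identical ceilings under every fixed protocol whose adaptive rates tend to zero and to infinity. The correlation times of a label determine its fixed-protocol timescale, but they do not determine its adaptive one.

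## 1 Introduction

Many clinical and engineering labels are burdens, such as the share of a month spent in arrhythmia or the accumulated load above a safety limit. The input is a limited number of short, noisy segments. Zhang (2026a) showed that the timing of these segments caps the accuracy of every learner. That work computed the cap for a given protocol and found that dispersing segments can be much better than repeating one snapshot. A study designer needs the answer to the next question: how high can the cap be made with a given budget?

The answer depends on when the measurement times are chosen. A *fixed* protocol chooses them in advance. A *real-time* protocol uses earlier readings to decide when to measure next, as a battery-limited sensor might. A *retrospective* protocol may also return to earlier times, as an annotator of a stored recording might.

Our main example is the time spent above a high threshold $a$. Episodes above $a$ are brief and shallow, so a fixed protocol must measure densely and precisely to see them. However, an episode also shifts the expected state at lag $u$ by about $a\rho(u)$, where $\rho$ is the correlation function. One noisy segment can detect this shift up to the lag $h_a$ at which $\rho(h_a)=1/a$. As $a$ grows, the episodes shorten while $h_a$ lengthens.

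We prove three results. Theorem 1 gives the optimal fixed-protocol ceiling for all labels and budgets, up to constants. Theorem 2 shows that, for rapidly decaying correlations, an optimally used segment accounts for time $h_a$ in real time and $2h_a$ retrospectively. Theorem 3 shows that the Hermite spectrum of the label, which determines all fixed-protocol ceilings, does not determine even the order of the adaptive rate. Each converse covers every protocol in its class and every predictor.

## 2 Related Work

The model, the exact fixed-protocol risk identity and the task-dependent correlation times come from Zhang (2026a). Its equal-budget corollary compares two particular allocations in a sparse regime, and it examines window efficiency away from the threshold numerically. Zhang (2026b) studies identification and calibration of protocol values and derives marginal gains for design search. We characterize the value of the optimum and allow adaptive times. The fixed designs that attain it are measurement bursts, a format familiar from longitudinal research (Nesselroade 1991).

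For linear functionals of Gaussian processes, noisy design has a mature theory, and adaptivity does not lower the Bayes risk at a fixed sample size (Plaskota 1996; Ritter 2000). For occupation functionals, Altmeyer and Chorowski (2018) bound the error of noiseless regular sampling. Bect, Bachoc and Ginsbourger (2019) prove consistency of sequential excursion-volume designs. Nested simulation adapts the replication of independent scenarios (Giles and Haji-Ali 2019). Event-triggered estimation lets the sampler watch the path continuously (Rabi, Moustakides and Baras 2012). In our setting every look at the path is noisy and is charged to the budget.

The short duration of high excursions and the grids needed to resolve them are classical (Berman 1992; Piterbarg 2004). Optimal alarms for Gaussian level crossings were studied by de Maré (1980) and Lindgren (1985). Hallerberg et al. (2007) found that larger events can be easier to predict. Our screening protocol combines such precursors with the staged elimination of distilled sensing and rare-event search (Haupt, Castro and Nowak 2011; Tajer and Poor 2013). Neither idea is new. The contribution is the optimal sampling rate and its matching converse.

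The adaptive converse is inspired by the revealment argument of Schramm and Steif (2010), which follows the spectral mass that survives a sequence of queries. Galicza and Pete (2024) study nonadaptive explained variance for Boolean functions. The counting in Lemma 2 resembles interval arguments for one-dimensional Lieb–Thirring inequalities (Weidl 1996). Standard facts about Gaussian chaos are taken from Janson (1997).

## 3 Budgeted Temporal-Aggregate Learning

In the trait–state model $Z(t)=\sqrt\alpha M+\sqrt{1-\alpha}X_t$, we study the state channel by conditioning on the trait $M$, as in Zhang (2026a). The state $X$ is a centered stationary Gaussian process with unit variance and correlation $\rho$. The label is $S/T$, where
$$S=S_{[0,T]},\qquad S_B=\int_B g(X_t)\,dt,$$
and $g\in L^2(\phi)$ is nonconstant, with $\phi$ the standard normal density. An occupation label has $g(x)=\mathbf 1\{x>a\}$, where $a$ is the standardized distance from the trait to the threshold.

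**Assumption 1.**

(i) For some $\nu>0$, the spectral density of $X$ satisfies $f(\omega)\asymp(1+|\omega|)^{-2\nu-1}$.

(ii) The correlation $\rho$ is positive and nonincreasing on $[0,\infty)$. For some $\gamma>1$ and $u_0\ge1$, the function $u^\gamma\rho(u)$ is nonincreasing on $[u_0,\infty)$.

We say that $\rho$ *decays rapidly* if (ii) holds for every $\gamma>1$, with $u_0$ depending on $\gamma$. All Matérn kernels do, including the Ornstein–Uhlenbeck (OU) kernel, for which $\nu=1/2$.

Write $g=\sum_{k\ge0}\hat g_kH_k/\sqrt{k!}$ in probabilists' Hermite polynomials, and set
$$b_k=\hat g_k^2,\quad \tau_k=\int_{\mathbb R}\rho(u)^k\,du,\quad A_g=\sum_{k\ge1}b_k\tau_k,\quad W_g(K)=\frac1{A_g}\sum_{1\le k\le K}b_k\tau_k .$$
Our $\tau_k$ is two-sided and is defined for all real $k\ge1$. For standard normals $U,V_r$ with correlation $r$, Mehler's identity gives $C_g(r):=\operatorname{Cov}\{g(U),g(V_r)\}=\sum_{k\ge1}b_kr^k$. Hence
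$$\operatorname{Var}S_B\le A_g|B|,\qquad \operatorname{Var}(S)/T\to A_g. \tag{1}$$

A protocol of rate $\lambda$ takes $N=\lfloor\lambda T\rfloor$ segments
$$Y_i=X_{t_i}+\sigma\xi_i,\qquad t_i\in[0,T].$$
Here $\sigma>0$, and the $\xi_i$ are independent standard normals, independent of $X$. Times may repeat. Let $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$ and $\mathcal F=\mathcal F_N$. We consider three nested classes.

- **Fixed (fix):** the times are deterministic.
- **Real-time (rt):** $t_i$ is $\mathcal F_{i-1}$-measurable and $t_1\le\dots\le t_N$.
- **Retrospective (ret):** $t_i$ is $\mathcal F_{i-1}$-measurable.

Put $\mathcal E(V)=\operatorname{Var}\mathbb E(V\mid\mathcal F)$. For each class $\bullet$, the optimal ceiling and the rate needed to explain a fraction $\theta\in(0,1)$ are
$$\mathcal I_g^\bullet(\lambda)=\limsup_{T\to\infty}\ \sup_{\text{protocols in }\bullet}\frac{\mathcal E(S)}{\operatorname{Var}S},\qquad \lambda^\bullet_g(\theta)=\inf\{\lambda:\mathcal I^\bullet_g(\lambda)\ge\theta\}.$$
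All our lower bounds on $\mathcal I$ also hold with $\liminf$. Independent randomization only averages $\mathcal E(S)$ over deterministic protocols, so it leaves the supremum unchanged. A rule that uses fewer than $N$ segments can spend the rest at time $T$.

Both $\sqrt{\mathcal E}$ and $g\mapsto\sqrt{A_g}$ are seminorms. With (1), this gives
$$\Big|\sqrt{\mathcal I^\bullet_g(\lambda)}-\sqrt{\mathcal I^\bullet_{\tilde g}(\lambda)}\Big|\le2\sqrt{A_{g-\tilde g}/A_g}. \tag{2}$$
Constants $c,C$ depend only on $\rho$ and $\sigma$ unless stated otherwise.

## 4 Posterior Covariance as a Shared Tool

By Assumption 1(i), on $(0,1]$ the function $1-\rho(u)$ has order $u^{2\nu}$, $u^2\log(e/u)$ or $u^2$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Since $\rho$ is integrable, $\tau_k$ has order $k^{-1/(2\nu)}$, $\{k\log(ek)\}^{-1/2}$ or $k^{-1/2}$, respectively. In all cases
$$\tau_k\le C\tau_{2k},\qquad \tau_k\ge ck^{-C}. \tag{3}$$

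Under any protocol, the posterior of $X$ is the Gaussian posterior of the fixed design at the realized times (see Bect, Bachoc and Ginsbourger 2019). The reason is that the selection rule adds no factor involving $X$ to the likelihood. The same statement holds at every stopping time of $(\mathcal F_i)$.

The posterior covariance is $v(s,t)=\rho(s-t)-q(s,t)$, where $q(s,t)=\mathbf k(s)^\top\Sigma^{-1}\mathbf k(t)$, $\mathbf k(t)=(\rho(t-t_i))_i$ and $\Sigma=(\rho(t_i-t_j))_{ij}+\sigma^2I$. Write $q_t=q(t,t)$ and $v_t=1-q_t$. Because $\Sigma\succeq\sigma^2I$,
$$q_t\le\sigma^{-2}\sum_i\rho(t-t_i)^2,\qquad \iint_{B^2}q\le\sigma^{-2}\tau_1\sum_i\int_B\rho(t-t_i)\,dt. \tag{4}$$

The reproducing kernel space $\mathcal H$ of $X$ is the Sobolev space $H^{\nu+1/2}(\mathbb R)$, with an equivalent norm. Each $\psi\in\mathcal H$ corresponds to a centered Gaussian variable $\zeta_\psi$ with variance $\|\psi\|_{\mathcal H}^2$ and $\operatorname{Cov}(\zeta_\psi,X_t)=\psi(t)$. In a fixed design, the variable
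$$\zeta_\psi-\sigma^{-1}\sum_i\psi(t_i)\xi_i \tag{5}$$
is uncorrelated with every $Y_i$ and has covariance $\psi(t)$ with $X_t$. Cauchy–Schwarz gives
$$v_t\ge\frac{\psi(t)^2}{\|\psi\|_{\mathcal H}^2+\sigma^{-2}\sum_i\psi(t_i)^2}. \tag{6}$$
Fix a smooth even function $\psi_0$ with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Then $\|\psi_0(\cdot/r)\|_{\mathcal H}^2\le Cr^{-2\nu}$ for $0<r\le1$.

The kernel $\rho(s-t)^j$ has operator norm at most $\tau_j$ on $L^2(B)$. Thus, for continuous covariance kernels $Q\preceq\rho^j$ and $Q'$,
$$\iint_{B^2}Q(s,t)Q'(s,t)\,ds\,dt\le\tau_j\int_BQ'(t,t)\,dt. \tag{7}$$
Powers of kernels are pointwise. The Schur product theorem gives $\rho^iq^j\preceq\rho^{i+j}$.

For fixed protocols we also use Proposition 1 of Zhang (2026a), in the form
$$\mathcal E(S_B)=\iint_{B^2}C_g\{q(s,t)\}\,ds\,dt=\sum_{k\ge1}b_k\iint_{B^2}q^k. \tag{8}$$
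Every term of this sum is nonnegative.

**Lemma 1 (Unmonitored time).** *Suppose the times are independent of $(X,\xi)$ and lie in $[0,T']$, where $T'\le T$. Suppose their expected number in each unit interval is bounded uniformly in $T$. Then $\mathcal E(S_{[T',T]})=o(T)$.*

*Proof.* Let $B=[T',T]$. For $k\ge2$, (7) gives $\iint_{B^2}q^k\le\tau_1\int_Bq_t\,dt$. By (4) and (8),
$$\mathcal E(S_B)\le\frac{\tau_1\|g\|_2^2}{\sigma^2}\,\mathbb E\sum_i\int_{T'-t_i}^\infty\rho(u)\,du .$$
This is $o(T)$ because $\int_x^\infty\rho\to0$ as $x\to\infty$. ∎

## 5 Fixed-Protocol Limits

Set
$$p=1+\frac1{2\nu}.$$
Recovering Hermite order $K$ requires posterior variance of order $1/K$. The next lemma shows that this precision costs order $K^p$ segments per unit of time covered, however the segments are arranged.

**Lemma 2 (Resolution budget).** *For any $N$ times, $\int_0^Tq_tv_t^{-p}\,dt\le CN$.*

*Proof.* Let $n(I)$ count the times in $I$, with multiplicity. Call a half-open dyadic interval $I$ *heavy* if $|I|\le1$ and $n(I)\ge|I|^{-2\nu}$. There are finitely many heavy intervals. Let $3I$ be the union of $I$ and its two neighbors of equal length.

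Given $t$, let $r$ be the largest of $1,\frac12,\frac14,\dots$ such that $t\notin3I$ for every heavy $I$ of length $r$. Then $(t-r,t+r)$ contains at most $3r^{-2\nu}$ times. Applying (6) with $\psi_0((\cdot-t)/r)$ gives $v_t^{-p}\le Cr^{-2\nu-1}$. If $r<1$, then $t\in3I$ for some heavy $I$ of length $2r$. Therefore
$$v_t^{-p}\le C+C\sum_{I\text{ heavy}}|I|^{-2\nu-1}\mathbf 1_{3I}(t).$$
We have $q_t\le1$, and $\int q_t\,dt\le CN$ by (4). It remains to show that $\sum_{I\text{ heavy}}|I|^{-2\nu}\le CN$.

Share the weight $|I|^{-2\nu}$ of each heavy interval equally among its $n(I)$ segments. Let $I_*$ be the shortest heavy interval containing a given segment. Every heavy $I$ containing that segment has $I\supseteq I_*$, so $n(I)\ge|I_*|^{-2\nu}$. The segment therefore receives at most $\sum_{j\ge0}2^{-2\nu j}$. ∎

**Theorem 1 (Optimal fixed ceiling).** *For every nonconstant $g\in L^2(\phi)$ and every $\lambda>0$,*
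$$c\,\Psi_g(\lambda)\le\mathcal I_g^{\rm fix}(\lambda)\le C\,\Psi_g(\lambda),\qquad \Psi_g(\lambda)=\sup_{K\ge1}W_g(K)\min\{1,\lambda K^{-p}\}.$$
*The constants do not depend on $g$ or $\lambda$. Moreover, for all $K,\mu\ge1$,*
$$\mathcal I_g^{\rm fix}(\lambda)\ge(1-CK\mu^{-1/p})\,W_g(K)\min\{1,\lambda/\mu\}. \tag{9}$$

*Proof. Upper bound.* Put $w_k=b_k\tau_k/A_g$ and $\Psi=\Psi_g(\lambda)$. By (4) and $q\preceq\rho$, the first term of (8) is at most $Cw_1A_gT\min(1,\lambda)\le C\Psi A_gT$. For $k\ge2$, (7) and (3) give
$$\iint q^k\le\tau_{\lceil k/2\rceil}\int_0^T q_t^{\lfloor k/2\rfloor}dt\le C\tau_k\int_0^T q_te^{-kv_t/2}\,dt .$$
By definition, $W_g(x)\le\Psi(1+x^p/\lambda)$ for all $x>0$. Hence, for $0<v\le1$,
$$\sum_kw_ke^{-kv/2}=\int_0^\infty W_g(2y/v)e^{-y}\,dy\le C\Psi(1+v^{-p}/\lambda).$$
Lemma 2 now yields $\mathcal E(S)\le C\Psi A_g(T+N/\lambda)\le C\Psi A_gT$.

*Lower bound.* Let $T'=T\min(1,\lambda/\mu)$ and $B=[0,T']$. Draw $n=\lfloor\mu T'\rfloor\le N$ independent uniform times in $B$. Take a bounded kernel $\varphi$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. For $t\in[1,T'-1]$ and $r\le1$, estimate $X_t$ by
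$$\frac{T'}{nr}\sum_i\varphi\Big(\frac{t-t_i}r\Big)Y_i .$$
Conditioning on $X$ bounds the mean squared error by
$$\int|1-\hat\varphi(r\omega)|^2f(\omega)\,d\omega+\frac C{\mu r}\le Cr^{2\nu}+\frac C{\mu r}.$$
The choice $r=\mu^{-1/(2\nu+1)}$ gives $\mathbb Ev_t\le C\mu^{-1/p}$.

For $k\ge2$, write $\rho^k-q^k=v\sum_{j<k}\rho^jq^{k-1-j}$. By (7) and (3),
$$\mathbb E\iint_{B^2}(\rho^k-q^k)\le Ck\tau_k(\mu^{-1/p}T'+2).$$
This also holds for $k=1$, because $(T'/n)\sum_iY_i$ estimates $\int_BX_t\,dt$ with mean squared error at most $CT'/\mu$.

By (8), deleting the orders above $K$ from $g$ can only reduce $\mathcal E(S)$. For the truncated label, the last display gives
$$\mathcal E(S_B)\ge(1-CK\mu^{-1/p})W_g(K)A_gT'-o(T).$$
Lemma 1 transfers this bound to $\mathcal E(S)$ and proves (9). Taking $\mu$ to be a large constant multiple of $K^p$ gives the lower bound $c\Psi$. ∎

Up to constants, an optimal fixed design chooses one resolution $K$ and monitors as much of the horizon as it can afford at that resolution.

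## 6 Labels Far from the Boundary

A family $(g_a)_{a\ge1}$ consists of *tail labels* if $\|g_a\|_2=1$, $g_a$ vanishes on $(-a,a)$, and
$$\lim_{\Lambda\to\infty}\limsup_{a\to\infty}\sum_{k>\Lambda a^2}b_k(g_a)=0. \tag{10}$$
Condition (10) excludes labels that oscillate on scales much finer than $1/a$. Normalizing a label does not change its ceilings. From now on constants may also depend on the family, and we omit the subscript $g_a$ from $\mathcal I$ and $\lambda$.

Normalized occupation labels are tail labels. Indeed, the identity of Plackett (1954) gives, for $0\le r\le1$,
$$\sum_kb_k(1-r^k)=\frac1{\Pr(U>a)}\int_r^1\frac{e^{-a^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le Ca\sqrt{1-r}.$$
Taking $r=1-1/(\Lambda a^2)$ bounds the sum in (10) by $C\Lambda^{-1/2}$. Normalized excess labels $(x-a)_+$ also qualify, since $\sum_kkb_k=\|g_a'\|_2^2\le Ca^2$.

**Lemma 3 (Spectrum of a tail label).** *For tail labels and $0\le r\le1$,*
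$$\mathbb E|g_a(U)g_a(V_r)|\le e^{-a^2(1-r)/4}. \tag{11}$$
*Also $\sum_{k\le a^2/10}b_k\le e^{-a^2/20}$, and $A_{g_a}\asymp\tau_{a^2}$ for large $a$. If $g_a^\Lambda$ is the part of $g_a$ with orders in $[a^2/10,\Lambda a^2]$, then*
$$\lim_{\Lambda\to\infty}\limsup_{a\to\infty}A_{g_a-g_a^\Lambda}/A_{g_a}=0. \tag{12}$$

*Proof.* Nelson's hypercontractive inequality bounds the left side of (11) by $\|g_a\|_{1+r}^2$. By Hölder's inequality this is at most $\Pr(|U|\ge a)^{(1-r)/(1+r)}$. Since $\Pr(|U|\ge a)\le e^{-a^2/2}$, (11) follows.

At $r=1/2$, (11) bounds the mass of the orders up to $a^2/10$ by $2^{a^2/10}e^{-a^2/8}\le e^{-a^2/20}$. By (3), these orders contribute $o(\tau_{a^2})$ to $A_{g_a}$. The orders above $\Lambda a^2$ contribute at most $\tau_{a^2}\sum_{k>\Lambda a^2}b_k$. For a fixed large $\Lambda$, the remaining orders have total mass between $1/2$ and $1$, and $\tau_k\asymp\tau_{a^2}$ on them by (3). This proves the last two claims. ∎

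**Corollary 1 (Fixed cost of rarity).** *For tail labels and large $a$, uniformly in $\lambda$,*
$$\mathcal I^{\rm fix}(\lambda)\asymp\min\{1,\lambda a^{-2-1/\nu}\}.$$
*For each $\theta\in(0,1)$, $\lambda^{\rm fix}(\theta)\asymp_\theta a^{2+1/\nu}$. At a fixed rate $\lambda$, evenly spaced segments explain a fraction at most $e^{-c_\lambda a^2}$ for large $a$, where $c_\lambda>0$.*

*Proof.* By Lemma 3 and (3), $W_{g_a}(a^2/10)\le a^{-2p}$ for large $a$, while $W_{g_a}(\Lambda a^2)$ is close to one for large $\Lambda$. Since $2p=2+1/\nu$, Theorem 1 gives the first claim and the lower bound on $\lambda^{\rm fix}$. For the upper bound, use (9) with $K=\Lambda a^2$ and $\lambda=\mu$ a large multiple of $K^p$.

For even spacing, (6) gives $q_t\le r$ for some $r\in[1/2,1)$ independent of $t$ and $T$. Then (7), (8) and (11) give $\mathcal E(S)\le\tau_1T\sum_kb_kr^{k-1}\le2\tau_1Te^{-a^2(1-r)/4}$. Finally, $A_{g_a}\ge ca^{-C}$. ∎

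## 7 Adaptive Effective Time

For large $a$, define the *precursor time* $h_a$ by
$$\rho(h_a)=1/a .$$
Assumption 1 implies that $h_a\to\infty$ and $h_a\le Ca$.

**Theorem 2 (Optimal adaptive ceilings).** *For tail labels and every $\theta\in(0,1)$, as $a\to\infty$,*
$$\lambda^{\rm rt}(\theta)\asymp_\theta\lambda^{\rm ret}(\theta)\asymp_\theta1/h_a .$$
*If $\rho$ decays rapidly and $\lambda_ah_a\to x\in[0,\infty)$, then*
$$\mathcal I^{\rm rt}(\lambda_a)\to\min\{1,x\},\qquad \mathcal I^{\rm ret}(\lambda_a)\to\min\{1,2x\}.$$
*In that case $\lambda^{\rm rt}(\theta)\sim\theta/h_a$ and $\lambda^{\rm ret}(\theta)\sim\theta/(2h_a)$, whatever the noise level $\sigma>0$.*

The theorem follows from a construction and a converse, proved in full in Sections S2 and S3. Put $\kappa=1$ when $\bullet={\rm rt}$ and $\kappa=2$ when $\bullet={\rm ret}$.

**Proposition 1 (Screening).** *For tail labels and each $\varepsilon>0$, there is $z\ge1$ with the following property. For all large $a$, every $d\ge u_0$ with $a\rho(d)\ge z$, and every $\lambda>0$,*
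$$\mathcal I^\bullet(\lambda)\ge(1-\varepsilon)\min\{1,\kappa\lambda d\}.$$

The protocol takes one segment per block of length $\kappa d$ and bisects the block only when the reading is large. Its average cost per block is close to one segment.

**Proposition 2 (Converse).** *For tail labels and each sufficiently large $\Lambda$, there is $C_\Lambda$ such that the following holds for all sufficiently small $\epsilon>0$. If $\lambda_ah_a\to x<\infty$ and $\gamma$ is any exponent allowed in Assumption 1(ii), then*
$$\limsup_{a\to\infty}\mathcal I^\bullet_{g_a^\Lambda}(\lambda_a)\le\kappa x\,\frac{2\gamma}{2\gamma-1}\Big(\frac{\Lambda}{\sigma^2\epsilon}\Big)^{1/(2\gamma)}+C_\Lambda\sqrt\epsilon. \tag{13}$$

*Proof of Theorem 2.* Apply Proposition 1 with $\varepsilon=1-\theta$ and $d=h_a/z$. Since $u\rho(u)$ is nonincreasing on $[u_0,\infty)$, we have $a\rho(d)\ge z$ for large $a$. Thus $\lambda^{\rm ret}(\theta)\le\lambda^{\rm rt}(\theta)\le z/h_a$.

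For the opposite bound, use (12) to choose $\Lambda$ so that the right side of (2), applied to $g_a$ and $g_a^\Lambda$, is eventually below $\sqrt\theta/3$. Next choose $\epsilon$, and then $x>0$, so that the right side of (13) is below $\theta/9$. It follows that $\mathcal I^{\rm ret}(x/h_a)<\theta$ for large $a$.

Now suppose that $\rho$ decays rapidly. For $d=(1-\varepsilon)h_a$ and every $\gamma$, we eventually have $a\rho(d)\ge(1-\varepsilon)^{-\gamma}$. Hence $a\rho(d)\to\infty$ and Proposition 1 applies. Letting $\varepsilon\to0$ gives $\liminf\mathcal I^\bullet(\lambda_a)\ge\min(1,\kappa x)$.

In (13), let $\gamma\to\infty$ and then $\epsilon\to0$. The bound becomes $\kappa x$. Letting $\Lambda\to\infty$ in (2) and (12) transfers it to $g_a$. ∎

The factor two has a direct interpretation. An episode disturbs the state both before and after it occurs. A real-time protocol that detects only the aftermath can no longer measure the episode.

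## 8 Equal Spectra, Unequal Timescales

By (8), fixed-protocol ceilings depend on the label only through $C_g$, up to scale. This fails for adaptive protocols.

**Theorem 3 (Spectral separation).** *Let $\nu<1$. The labels $\cosh(ax)$ and $\cos(ax)$ have equal explainability under every fixed protocol, at every horizon. For each $\theta\in(0,1)$ and $\bullet\in\{{\rm rt},{\rm ret}\}$, as $a\to\infty$,*
$$\lambda^\bullet_{\cosh}(\theta)\asymp_\theta 1/h_a,\qquad \lambda^\bullet_{\cos}(\theta)\asymp_\theta a^{2+1/\nu}.$$

*Proof.* The two covariance transforms are $e^{\pm a^2}\{\cosh(a^2r)-1\}$, so (8) gives the first claim.

The normalized function $\cosh(ax)$ satisfies $\sum_kkb_k\le a^2$, and its squared $L^2(\phi)$ mass on $(-a,a)$ is at most $2e^{-a^2/2}$. Deleting that part and renormalizing gives a tail label. By (2), (3) and Lemma 3, this changes every ceiling by $o(1)$, uniformly in $\lambda$. Theorem 2 now gives the rate for $\cosh$. Corollary 1 gives $\lambda^\bullet_{\cos}\le\lambda^{\rm fix}_{\cos}=\lambda^{\rm fix}_{\cosh}\le C_\theta a^{2+1/\nu}$.

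It remains to bound an arbitrary retrospective protocol for $g(x)=\cos(ax)$. Integrating $C_g\{\rho(u)\}$ over $|u|\le a^{-1/\nu}$ shows that $A_g\ge ca^{-1/\nu}$. Fix $\Lambda\ge1$, and put $r=\Lambda a^{-1/\nu}$, $\psi=\psi_0(\cdot/r)$ and $\zeta_t=\zeta_{\psi(\cdot-t)}$.

Because $\xi_i=(Y_i-X_{t_i})/\sigma$, the variable (5) is a function of $X$ and the data. Its posterior law jointly with $X_t$ is therefore the same as in the realized fixed design. For the function $\psi(\cdot-t)$, it is centered and has covariance one with $X_t$. Gaussian integration by parts under the posterior gives $\mathbb E(S\mid\mathcal F)=\mathbb E(S_1-S_2\mid\mathcal F)$, where
$$S_1=\frac1a\int_0^T\sin(aX_t)\zeta_t\,dt,\qquad S_2=\frac1{a\sigma}\sum_i\xi_i\int_0^T\sin(aX_t)\psi(t_i-t)\,dt .$$
Given $X$, the terms of $S_2$ are martingale differences. Thus $\mathbb ES_2^2\le4Nr^2/(a\sigma)^2$.

The variable $S_1$ does not depend on the protocol. Let $k(u)=\mathbb E\zeta_0\zeta_u$ and $D(u)=e^{-a^2}(e^{a^2\rho(u)}-1)$. Differentiating the Gaussian characteristic function shows that the complex process $e^{\mathrm iaX_t}\zeta_t$ has covariance
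$$e^{-a^2(1-\rho)}\{k+a^2(1-\psi)^2\}-a^2e^{-a^2}\ \le\ D\,\{k+a^2(1-\psi)^2\}+e^{-a^2}k .$$
We have $|k|\le Cr^{-2\nu}$. The spectral density of $\zeta$ is a constant multiple of $|\hat\psi|^2/f$, which is at most $Cr^{1-2\nu}$. Also $D(u)\le e^{-ca^2|u|^{2\nu}}$ for $|u|\le1$, and $D(u)\le a^2\rho(u)e^{-ca^2}$ for $|u|>1$. Consequently
$$\frac{\operatorname{Var}S_1}T\le\int D(u)\big[C\Lambda^{-2\nu}+\mathbf 1\{|u|>r/2\}\big]du+Ce^{-a^2}r^{1-2\nu}\le Ca^{-1/\nu}\{\Lambda^{-2\nu}+o(1)\}.$$
Combining the two estimates gives
$$\mathcal I^{\rm ret}_{\cos}(\lambda)\le C\Lambda^{-2\nu}+C\Lambda^2\lambda a^{-2-1/\nu}+o(1).$$
Choosing $\Lambda$ so that the first term is below $\theta/2$ proves the lower bound on the rate. ∎

## 9 Implications for Benchmark Design

The table gives the sampling rate needed to explain a fraction $\theta$ of an occupation or excess label as $a\to\infty$. The last kernel is a gamma mixture of OU kernels and satisfies Assumption 1 with $\nu=1/2$.

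| $\rho(u)$ for $u\ge0$ | Fixed | Real-time | Retrospective |
|---|---|---|---|
| $e^{-u/\tau}$ | $\asymp a^4$ | $\sim\theta/(\tau\log a)$ | $\sim\theta/(2\tau\log a)$ |
| $(1+u/\tau)e^{-u/\tau}$ | $\asymp a^{8/3}$ | $\sim\theta/(\tau\log a)$ | $\sim\theta/(2\tau\log a)$ |
| $(1+u)^{-\beta}$, $\beta>1$ | $\asymp a^4$ | $\asymp a^{-1/\beta}$ | $\asymp a^{-1/\beta}$ |

First, even dispersal is a poor default for rare labels. At any fixed rate, it explains a fraction that is exponentially small in $a^2$. Bursts explain a polynomially small fraction, and real-time screening explains a fraction tending to one.

Second, the two kinds of protocol need different calibration. The exponent of the fixed rate depends on the local smoothness of the state. The adaptive rate depends on the lag at which correlation falls to $1/a$.

Third, a low ceiling on a fixed benchmark says little about an adaptive redesign. By Theorem 3, even the ceilings of all fixed protocols together do not reveal whether adaptivity will help.

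## 10 Limitations and Conclusion

Theorem 1 covers all labels but determines the ceiling only up to constants. Theorem 2 concerns tail labels, and its exact constants require rapidly decaying correlations. We do not characterize adaptive ceilings for arbitrary labels.

The horizon tends to infinity before the threshold does, so the results describe records containing many episodes. Convergence in $a$ may be slow, and we report no finite-threshold experiments. The trait, kernel and noise level are treated as known. The budget limits the average sampling rate, and screening still uses occasional dense bursts.

Within this model, rare labels have two timescales. A fixed protocol pays to resolve brief episodes wherever they might occur, so its cost grows with rarity. An adaptive protocol pays about one segment per precursor time, so its cost falls with rarity.

## References

Altmeyer, R.; and Chorowski, J. 2018. Estimation error for occupation time functionals of stationary Markov processes. *Stochastic Processes and their Applications* 128.

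Bect, J.; Bachoc, F.; and Ginsbourger, D. 2019. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25.

Berman, S. M. 1992. *Sojourns and Extremes of Stochastic Processes*. Wadsworth.

de Maré, J. 1980. Optimal prediction of catastrophes with applications to Gaussian processes. *Annals of Probability* 8.

Galicza, P.; and Pete, G. 2024. Sparse reconstruction in spin systems I: iid spins. *Israel Journal of Mathematics*.

Giles, M. B.; and Haji-Ali, A.-L. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.

Hallerberg, S.; Altmann, E. G.; Holstein, D.; and Kantz, H. 2007. Precursors of extreme increments. *Physical Review E* 75.

Haupt, J.; Castro, R. M.; and Nowak, R. 2011. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory* 57.

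Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Lindgren, G. 1985. Optimal prediction of level crossings in Gaussian processes and sequences. *Annals of Probability* 13.

Nesselroade, J. R. 1991. The warp and the woof of the developmental fabric. In *Visions of Aesthetics, the Environment and Development*. Erlbaum.

Piterbarg, V. I. 2004. Discrete and continuous time extremes of Gaussian processes. *Extremes* 7.

Plackett, R. L. 1954. A reduction formula for normal multivariate integrals. *Biometrika* 41.

Plaskota, L. 1996. *Noisy Information and Computational Complexity*. Cambridge University Press.

Rabi, M.; Moustakides, G. V.; and Baras, J. S. 2012. Adaptive sampling for linear state estimation. *SIAM Journal on Control and Optimization* 50.

Ritter, K. 2000. *Average-Case Analysis of Numerical Problems*. Springer.

Schramm, O.; and Steif, J. E. 2010. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics* 171.

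Tajer, A.; and Poor, H. V. 2013. Quick search for rare events. *IEEE Transactions on Information Theory* 59.

Weidl, T. 1996. On the Lieb–Thirring constants $L_{\gamma,1}$ for $\gamma\ge1/2$. *Communications in Mathematical Physics* 178.

Zhang, X. 2026a. The label defines the timescale: trait–state limits of temporal-aggregate learning. arXiv:2608.01587.

Zhang, X. 2026b. Counterfactual evaluation of temporal observation protocols. arXiv:2608.22221.

---

# Technical Supplement

## S1 Gaussian and Hermite Tools

**Lemma S1 (Block decoupling).** *Let $B_l=[l\ell,(l+1)\ell)$ with $\ell\ge1$. For finitely many $l$, let $V_l$ be a square-integrable function of $X|_{B_l}$ and of Gaussian noise variables used only in block $l$. Then $\operatorname{Var}\sum_lV_l\le C\sum_l\operatorname{Var}V_l$, with $C$ independent of $\ell$.*

*Proof.* Choose smooth cutoffs $\chi_l$ that equal one on $B_l$, are supported within distance one of $B_l$, and have derivatives bounded uniformly in $l$ and $\ell$. The map $\psi\mapsto(\chi_l\psi)_l$ is bounded from $H^s$ to $\ell^2(H^s)$, uniformly in the block length. This follows from Leibniz's rule for integer $s\ge0$, and from interpolation for all $s\ge0$.

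In the Gaussian space generated by $X$ and the noise, let $P_l$ project onto the closed span of the variables of block $l$. Since $\psi-\chi_l\psi$ vanishes on $B_l$, we have $\|P_l\zeta_\psi\|_2\le\|\chi_l\psi\|_{\mathcal H}$. The noise subspaces are orthogonal to each other and to $X$. Hence $\sum_lP_l\preceq CI$.

Let $\Pi_l$ be conditional expectation given block $l$. On the $k$th chaos it acts as $P_l^{\otimes k}\preceq P_l\otimes I^{\otimes(k-1)}$. Thus $\sum_l\Pi_l\preceq CI$ on all centered variables. Center the $V_l$ and put $V=\sum_lV_l$. Then
$$\|V\|_2^2=\sum_l\langle\Pi_lV,V_l\rangle\le\sqrt C\,\|V\|_2\Big(\sum_l\|V_l\|_2^2\Big)^{1/2}.\qquad∎$$

Now let $g$ be a polynomial and let $\iota\le N$ be a stopping time. A superscript $(\iota)$ denotes posterior quantities given $\mathcal F_\iota$. Define
$$\beta_j^{(\iota)}(t)=\mathbb E\{g^{(j)}(X_t)\mid\mathcal F_\iota\}/\sqrt{j!},$$
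where $g^{(j)}$ is the $j$th derivative. Then $\mathbb E\beta_j^{(\iota)}(t)=\hat g_j$.

Under the posterior, $g(X_t)$ has an orthogonal Hermite expansion. Its $j$th term is $\beta_j^{(\iota)}(t)/\sqrt{j!}$ times the $j$th Wick power of $X_t-\mathbb E(X_t\mid\mathcal F_\iota)$. Terms of different orders are conditionally orthogonal, also at different times, and
$$\mathbb E\{g(X_s)g(X_t)\mid\mathcal F_\iota\}=\sum_{j\ge0}\beta_j^{(\iota)}(s)\beta_j^{(\iota)}(t)\,v^{(\iota)}(s,t)^j. \tag{S1}$$

**Lemma S2 (Coefficients under little information).** *For every protocol, stopping time $\iota$, time $t$ and $\delta\in(0,1]$,*
$$\mathbb E\Big[\{\beta_j^{(\iota)}(t)-\hat g_j\}^2\,\mathbf 1\{q_t^{(\iota)}\le\delta\}\Big]\le\sum_{l\ge1}\binom{j+l}l\delta^lb_{j+l}.$$

*Proof.* The sequence $q_t^{(i)}$ starts at zero and is nondecreasing, and $q_t^{(i+1)}$ is $\mathcal F_i$-measurable. Hence
$$\iota'=\min\big[\iota,\ \max\{i\le N:q_t^{(i)}\le\delta\}\big]$$
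is a stopping time. It equals $\iota$ on the event in the statement. It therefore suffices to bound $\operatorname{Var}\beta_j^{(\iota')}(t)$.

Take new independent standard normals $U_1,U_2$, and set
$$V=\mathbb E(X_t\mid\mathcal F_{\iota'})+\big(\delta-q_t^{(\iota')}\big)^{1/2}U_1 .$$
Given $\mathcal F_{\iota'}$, the variable $V+\sqrt{1-\delta}\,U_2$ has the posterior law of $X_t$. Unconditionally it is therefore standard normal. Dividing characteristic functions shows that $V\sim\mathcal N(0,\delta)$.

Let $F(y)=\mathbb Eg^{(j)}(y+\sqrt{1-\delta}\,U_2)/\sqrt{j!}$. Then $\beta_j^{(\iota')}(t)=\mathbb E\{F(V)\mid\mathcal F_{\iota'}\}$, so its variance is at most $\operatorname{Var}F(V)$. The $l$th squared Hermite coefficient of $g^{(j)}/\sqrt{j!}$ is $\binom{j+l}lb_{j+l}$. Mehler's identity shows that $\operatorname{Var}F(V)$ equals the stated sum. ∎

## S2 Verification of Proposition 1: Screening

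Write $g=g_a$. Terms $o(1)$ refer to $a\to\infty$ and are uniform in $d$ and $\lambda$. Terms $O(T)$ and $o(T)$ refer to $T\to\infty$ with everything else fixed. Since $a\rho(d)\ge1$, we have $d\le h_a\le Ca$.

**The protocol.** Use consecutive blocks $B_l$ of length $\ell=\kappa d$. Let $m$ be the largest integer with $2^{-m}d\ge u_0$. Each dyadic subinterval $I$ of a block, at depth $j\in\{0,\dots,m\}$, has a probe location. It is the left endpoint of $I$ if $\kappa=1$ and the midpoint if $\kappa=2$. In both cases it lies within $2^{-j}d$ of every point of $I$.

Put $z_j=a\rho(2^{-j}d)$. Assumption 1(ii) gives
$$z_j\ge2^jz,\qquad z_m\ge a\rho(2u_0).$$
To *visit* $I$, take one segment $Y_I$ at its probe location, and proceed as follows.

1. If $|Y_I|<z_j/2$, leave $I$.
2. Otherwise, if $j<m$, visit the left half of $I$ and then the right half.
3. Otherwise, split $I$ into $n$ equal cells and take $n$ segments at the left endpoint of each cell, from left to right.

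Visit the blocks from left to right. When $\kappa=1$ the times are nondecreasing, so the protocol is real-time.

Attach independent noise to every potential segment, whether or not it is taken. Let $\hat X_t$ be the average of the $n$ potential segments for the cell containing $t$, scaled to unit variance. Intervals of depth $m$ have length at most $4u_0$, so $\|X_t-\hat X_t\|_2^2\le Cn^{-\min(\nu,1)}$. Choose $n$ polynomial in $a$ so that $\|X_t-\hat X_t\|_2\le a^{-2}$.

**Cost.** Put
$$\eta_j=\exp\Big\{-\frac{z_j^2}{8(1+\sigma^2)}\Big\},\qquad \eta=\sum_{j=0}^m2^j\eta_j .$$
Then $\eta\to0$ as $z\to\infty$, uniformly in $a$ and $d$. At depth $j$ we have $\Pr(|Y_I|\ge z_j/2)\le2\eta_j$. The expected number of segments in a block is therefore at most
$$1+4\eta+2^{m+1}\eta_mn^2=1+4\eta+o(1).$$
The last step uses $2^m\le Ca$ and $\eta_m\le e^{-ca^2}$. Choose $z$, and then $a$, large enough that this cost is at most $1+\varepsilon/4$.

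**Error in one block.** Let $\mathcal A$ be the union of the intervals that reach step 3. Suppose that $t\in I$ and $|x|\ge a$. Given $X_t=x$, the reading $Y_I$ is Gaussian, with mean at least $z_j$ in absolute value and variance at most $1+\sigma^2$. A union bound over the intervals containing $t$ gives
$$\Pr(t\notin\mathcal A\mid X_t=x)\le\sum_j\eta_j\le\eta .$$
Also, by (10),
$$\|g(X_t)-g(\hat X_t)\|_2^2\le2\sum_kb_k\min(1,ka^{-4})=o(1).$$
Since $g$ vanishes on $(-a,a)$, the error $D_t=g(X_t)-\mathbf 1\{t\in\mathcal A\}g(\hat X_t)$ satisfies $\|D_t\|_2\le\delta$, where $\delta=\sqrt\eta+o(1)$.

The correlation between either of $X_s,\hat X_s$ and either of $X_t,\hat X_t$ lies in $[0,\rho(s-t)+2a^{-2}]$. By (11),
$$\mathbb E|D_sD_t|\le\min\big[\delta^2,\ Ce^{-a^2\{1-\rho(s-t)\}/4}\big]\le C\delta\,e^{-a^2\{1-\rho(s-t)\}/8}.$$
Let $V_l=\int_{B_l}D_t\,dt$. Using $e^{-(1-r)}\le\sqrt r$ for $r\in[1/2,1]$, and then (3) and Lemma 3, we obtain
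$$\mathbb EV_l^2\le C\delta\ell\big(\tau_{a^2/16}+2\ell e^{-a^2/16}\big)\le C\delta\ell A_g. \tag{S2}$$

**The whole horizon.** Run the protocol on $B=[0,T']$, where $T'$ is the largest multiple of $\ell$ not exceeding $T\min\{1,\lambda\ell/(1+\varepsilon/2)\}$. Stop if it requests more than $N$ segments, and call this event $\mathcal O$. The uncapped cost has mean at most $\lambda T(1+\varepsilon/4)/(1+\varepsilon/2)$. Its variance is $O(T)$ by Lemma S1. Hence $\Pr(\mathcal O)\to0$.

Outside $\mathcal O$, the quantity $S_B-\sum_l(V_l-\mathbb EV_l)$ is a function of the data. Use it to predict $S_B$, and use $\mathbb ES_B$ on $\mathcal O$. By Lemma S1 and (S2), the mean squared error is at most
$$C\delta A_gT'+\mathbb E\big[(S_B-\mathbb ES_B)^2\mathbf 1_{\mathcal O}\big].$$
The variables $(S_B-\mathbb ES_B)^2/T$ are uniformly integrable. For polynomial $g$ this follows from the equivalence of moments on a finite sum of chaoses. For general $g$ it follows by approximation and (1). The second term is therefore $o(T)$, and
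$$\mathcal E(S_B)\ge(1-C\delta)A_gT'-o(T).$$

The data are a function of all the potential segments, which form a fixed design of bounded density in $B$. Lemma 1 thus gives $\mathcal E(S_{[T',T]})=o(T)$. It follows that
$$\mathcal I^\bullet(\lambda)\ge(1-C\delta)\min\{1,\lambda\kappa d/(1+\varepsilon/2)\}.$$
Taking $z$ and $a$ large enough that $C\delta\le\varepsilon/2$ completes the proof. ∎

## S3 Verification of Proposition 2: Adaptive Converse

We identify a random set of times about which the protocol learned little while it could still act. We then show that these times retain their share of the label variance.

Write $g=g_a^\Lambda$, $J=\lceil a^2/10\rceil$ and $K=\lfloor\Lambda a^2\rfloor$. The orders of $g$ lie in $[J,K]$, with $K\le10\Lambda J$ and $\sum_kb_k\le1$. For sufficiently large $\Lambda$, Lemma 3 gives $A_g\ge c\tau_{a^2}$.

Choose $\eta\in(0,1/2)$ with $2^{10\Lambda}\sqrt{2\eta}\le e^{-3}$. Then
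$$2^K\eta^J\le2^K(2\eta)^{J/2}\le e^{-3J}. \tag{S3}$$
Choose $R$ so that $\rho(R)\le\eta$ and some nonzero $\psi\in\mathcal H$ supported in $(-R,R)$ satisfies $\psi(0)^2\ge(1-\eta^2)\|\psi\|_{\mathcal H}^2$. This is possible because $C_c^\infty$ is dense in $\mathcal H$ and $\rho(0)=\|\rho\|_{\mathcal H}=1$. Both $\eta$ and $R$ depend only on $\Lambda$ and $\rho$.

Fix $0<\epsilon\le\min\{\rho(R),\sigma^{-2}\}$ and put $\delta=\epsilon/K$. All estimates below hold for large $a$, uniformly in the protocol and in $T$.

**Step 1: the unseen times.** For a retrospective protocol, put $\iota_t=N$. For a real-time protocol, put $\iota_t=\#\{i:t_i\le t+R\}$. In both cases $\iota_t$ is a stopping time and is nondecreasing in $t$. Let $\bar\rho(u)=\rho\{(|u|-R)_+\}$, and define
$$G=\Big\{t\in[0,T]:\sum_{i\le\iota_t}\bar\rho(t-t_i)^2\le\sigma^2\delta\Big\}.$$
This set has two properties.

- **(G1)** The event $\{t\in G\}$ belongs to $\mathcal F_{\iota_t}$. On it, (4) gives $q_s^{(\iota_t)}\le\delta$ whenever $|s-t|\le R$.
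- **(G2)** If $t\in G$, none of the $N$ segments lies within distance $R$ of $t$, because $\sigma^2\delta<1$. By (6), the final posterior has $q_t\le\eta^2$.

If $t\notin G$, then $\sum_{i\le\iota_t}\min\{1,\bar\rho(t-t_i)^2/(\sigma^2\delta)\}\ge1$. In the real-time case, $i\le\iota_t$ also forces $t-t_i\ge-R$. Integrating over $t$ gives
$$T-|G|\le N(2R+\kappa L),\qquad L=\int_0^\infty\min\Big\{1,\frac{\rho(u)^2}{\sigma^2\delta}\Big\}du. \tag{S4}$$
For $u\ge h_a\ge u_0$ we have $a\rho(u)\le(h_a/u)^\gamma$. Also $1/\delta\le\Lambda a^2/\epsilon$. Therefore
$$L\le h_a\int_0^\infty\min\Big\{1,\frac{\Lambda}{\sigma^2\epsilon}y^{-2\gamma}\Big\}dy=h_a\,\frac{2\gamma}{2\gamma-1}\Big(\frac\Lambda{\sigma^2\epsilon}\Big)^{1/(2\gamma)}. \tag{S5}$$

**Step 2: a variable orthogonal to the data.** Quantities without a superscript refer to the final posterior. Write $g(X_t)=\Gamma_t+\Delta_t$, where $\Gamma_t$ consists of the posterior Hermite terms of order at least $J/2$. Then
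$$Q(s,t):=\mathbb E(\Gamma_s\Gamma_t\mid\mathcal F)=\mathbb E\{g(X_s)\Gamma_t\mid\mathcal F\}=\sum_{j\ge J/2}\beta_j(s)\beta_j(t)v(s,t)^j .$$
The variable $V=\int_G\Gamma_t\,dt$ has conditional mean zero. Let $F_{s,t}=\{s\in G\text{ or }t\in G\}$. Expanding $\mathbb E\{S-\mathbb E(S\mid\mathcal F)-V\}^2\ge0$ and using the symmetry of $Q$ gives
$$\mathbb E\operatorname{Var}(S\mid\mathcal F)\ge2\mathbb E(SV)-\mathbb EV^2=\iint_{[0,T]^2}\mathbb E\big[\mathbf 1_{F_{s,t}}Q(s,t)\big]\,ds\,dt. \tag{S6}$$

**Step 3: distant pairs.** Suppose $|s-t|>R$. On $F_{s,t}$, (G2) gives $|q(s,t)|\le\sqrt{q_sq_t}\le\eta$, and hence $|v(s,t)|\le2\eta$. Thus
$$\mathbf 1_{F_{s,t}}|Q(s,t)|\le(2\eta)^{J/2-2}\,v(s,t)^2\sum_{j\le K}\frac{\beta_j(s)^2+\beta_j(t)^2}2 .$$
For every $\varphi\in L^2[0,T]$, Cauchy–Schwarz for the covariance $v\preceq\rho$ gives $\{\int v(s,t)\varphi(t)\,dt\}^2\le\tau_1\|\varphi\|_2^2$. Hence $\int v(s,t)^2dt\le\tau_1$. Lemma S2, with its parameter equal to one, gives $\mathbb E\beta_j(s)^2\le\sum_k\binom kjb_k\le2^K$.

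By (S3), the distant pairs contribute to (S6) at most
$$(2\eta)^{J/2-2}\tau_1(K+1)2^KT\le Te^{-J}$$
in absolute value.

**Step 4: low posterior orders.** For $j<J/2$ we have $\hat g_j=0$, and every order $k$ of $g$ satisfies $k-j\ge J/2$. Apply (G2) and Lemma S2 with parameter $\eta^2$. This gives
$$\mathbb E\big[\mathbf 1_G(t)\Delta_t^2\big]\le\sum_{j<J/2}\sum_k\binom kj\eta^{2(k-j)}b_k\le2^K\eta^J\le e^{-2J}.$$
Moreover $\|\Delta_t\|_2\le1$, and $\mathbb E\{g(X_s)g(X_t)\mid\mathcal F\}-Q(s,t)=\mathbb E(\Delta_s\Delta_t\mid\mathcal F)$. Cauchy–Schwarz yields
$$\Big|\mathbb E\big[\mathbf 1_{F_{s,t}}Q(s,t)\big]-\mathbb E\big[\mathbf 1_{F_{s,t}}g(X_s)g(X_t)\big]\Big|\le2e^{-J}. \tag{S7}$$

**Step 5: nearby pairs.** Let $s\le t\le s+R$ and $r=\rho(t-s)$. Split $F_{s,t}$ into the disjoint events $\{s\in G\}$ and $\{s\notin G,\ t\in G\}$. Let $F$ be either event, and let $\iota$ be $\iota_s$ or $\iota_t$, respectively. By (G1), $F\in\mathcal F_\iota$, and both $q_s^{(\iota)}$ and $q_t^{(\iota)}$ are at most $\delta$ on $F$.

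On $F$ we therefore have $|v^{(\iota)}(s,t)-r|\le\epsilon/K$. Since $r\ge\rho(R)\ge\epsilon$,
$$\big|v^{(\iota)}(s,t)^j-r^j\big|\le\big(e^{\epsilon/\rho(R)}-1\big)r^j\le C_\Lambda\epsilon\,r^j\qquad(0\le j\le K).$$
For $u\in\{s,t\}$, Lemma S2 gives
$$\mathbb E\big[\mathbf 1_F\{\beta_j^{(\iota)}(u)-\hat g_j\}^2\big]\le e_j:=\sum_{l\ge1}\frac{\epsilon^l}{l!}b_{j+l}.$$
These errors satisfy
$$\sum_je_j\le e^\epsilon-1\le2\epsilon,\qquad \sum_{j<J/2}e_j\le\sum_{l>J/2}\frac1{l!}\le e^{-J}.$$
Apply (S1) at time $\iota$ and use Cauchy–Schwarz:
$$\begin{aligned}\big|\mathbb E[\mathbf 1_Fg(X_s)g(X_t)]-\Pr(F)C_g(r)\big|&\le C_\Lambda\sum_{j\le K}r^j\big(\epsilon b_j+\sqrt{b_je_j}+e_j\big)\\&\le C_\Lambda\big(\sqrt\epsilon\,r^{J/2}+e^{-J}\big).\end{aligned}$$
Add the two events, and use (S7), symmetry and $C_g(r)\ge0$. For all $|s-t|\le R$,
$$\mathbb E\big[\mathbf 1_{F_{s,t}}Q(s,t)\big]\ge\Pr(t\in G)\,C_g\{\rho(s-t)\}-C_\Lambda\big\{\sqrt\epsilon\,\rho(s-t)^{J/2}+e^{-J}\big\}. \tag{S8}$$

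**Step 6: conclusion.** We have $\int_{-R}^RC_g\{\rho(u)\}\,du\ge A_g-\tau_1\eta^{J-1}$. Insert Step 3 and (S8) into (S6). In the nonnegative main term, discard the values of $t$ within distance $R$ of the ends of the horizon. This gives
$$\mathbb E\operatorname{Var}(S\mid\mathcal F)\ge A_g(\mathbb E|G|-2R)-C_\Lambda T\big(\sqrt\epsilon\,\tau_{J/2}+e^{-J}\big).$$
By (3), $\tau_{J/2}\le CA_g$ and $e^{-J}=o(A_g)$ as $a\to\infty$. Divide by $\operatorname{Var}S$, use (S4), and let $T\to\infty$. We obtain
$$\mathcal I^\bullet_g(\lambda)\le\lambda(2R+\kappa L)+C_\Lambda\sqrt\epsilon+o(1),$$
uniformly in $\lambda$. If $\lambda_ah_a\to x<\infty$, then $\lambda_aR\to0$, and (S5) gives (13). ∎
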